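# The Value of Personalized Prices in the Bilevel Aggregator-Prosumers' Problem: A Rate-Distortion Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

In the real-time market of Shomalzadeh, Scherpen and Camlibel, an aggregator solves a bilevel problem to give each prosumer its own vector of $K$ prices. This paper determines how much of the profit is due to this personalization. Offering one quarter of the wholesale price, plus an offset independent of that price, earns at least $3/4$ of the bilevel optimum. The offset is zero when generation covers preferred demand. The constant cannot be improved by a deterministic nonlinear tariff or, asymptotically, by $e^{o(K)}$ price vectors chosen with full information. For prosumers who trade only deviations from their preferred schedules, we find the exact worst-case fraction $\rho(R)$ earned with $e^{RK}$ price vectors as $K\to\infty$. It satisfies $1-\rho(R)\sim(\ln 4-1)e^{-R-1}$ as $R\to\infty$.

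## 1 Introduction

Households with renewable generation and flexible demand, known as prosumers, usually reach the wholesale market through an aggregator. The aggregator steers them by prices, so its decision is a bilevel optimization problem. In a Real-Time Market (RTM), this problem must be solved every few minutes.

Shomalzadeh, Scherpen and Camlibel [1], continuing [2], considered an aggregator that offers every prosumer a personalized price at each of $K$ time-steps. They proved that a convex program yields a global optimum. Their aggregator must know all parameters of all prosumers, and it must send new individual prices whenever the wholesale price changes. They name this centralized control as a limitation. It is therefore natural to ask how much profit is lost if prices are personalized coarsely, or not at all.

Such comparisons have been studied in price discrimination. For one product, personalization can multiply the profit by the number of market segments [3]. The sharp factor is $2$ when the profit functions are concave on a common interval [4]. For several products, Gallego and Berbeglia [5] obtain a factor logarithmic in the spread of the optimal prices, assuming nonnegative demands and a substitution condition. These results give no constant for the model of [1]. There, the profit is a nonconcave function of $K$ prices, trades have both signs, and the spread is unbounded.

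Simple rules for an unknown single-product demand are analyzed in [6]. Bergemann, Heumann and Morris [7] show that paying a constant share of the buyer's utility gives the best worst-case fraction of the social surplus when one good is procured. Finite menus under a known prior are related to quantization in [8], and Jin and Li [9] bound the worst-case loss from a short list of scalar prices. To our knowledge, no exact worst-case trade-off between profit and the number of multi-product price vectors is available.

In this paper, we obtain such a trade-off. We first show that an explicit rule earns $3/4$ of the bilevel optimum, whatever the horizon and the number of prosumers. We then show that exponentially many price vectors are needed to beat this constant by a fixed margin. Our main result gives the exact guarantee at every exponential rate for prosumers who trade only deviations. It is attained by a list chosen without any knowledge of the prosumers, and a fully informed aggregator cannot guarantee more.

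Two ideas are borrowed. The last step in the proof of Theorem 1 adapts the proof by Correa, Schulz and Stier-Moses [10] of the $4/3$ bound for selfish routing [11]. Random covering and the mutual-information converse come from Shannon's rate-distortion theory [12, Ch. 10]. That theory does not apply directly, because the total-demand constraint couples all time-steps and the parameters may differ by arbitrary factors. Lemmas 4 and 5 resolve these two difficulties.

Section 2 describes the market and our measure of performance. Section 3 contains the results and their proofs, and Section 4 concludes.

### Notation

Vector inequalities hold entrywise, $\mathbf 1$ is the vector of ones, and $a^+=\max\{a,0\}$. We write $\|y\|_Q^2=y^TQy$. The projection of a number $z$ onto $[\ell,u]$ is $[z]_\ell^u$. Relative entropy $D(P\|\mu)$ and mutual information $I$ use natural logarithms. Relative entropy is jointly convex and weakly lower semicontinuous [13, Lemma 1.4.3].

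## 2 Problem Statement

We recall the model of [1] and then limit the number of price vectors.

### 2.1 Prosumer's Problem

A prosumer has generation $s\in\mathbb R^K$, preferred demand $h^0$, demand bounds $\underline h$ and $\bar h$, and a dissatisfaction matrix $Q=\operatorname{diag}(q)$ with $q>0$. Its total demand is fixed at $\mathbf 1^Th^0$. Put $r=s-h^0$, $\ell=s-\bar h$ and $u=s-\underline h$. At prices $x$, its net sale $y(x)$ is the unique solution of

$$
\mathrm{LLP}:\qquad \min_{y\in Y}\ \tfrac12\|y-r\|_Q^2-x^Ty,\qquad Y=\{y\mid \ell\le y\le u,\ \mathbf 1^Ty=\mathbf 1^Tr\}.
$$

Thus $y=y(x)$ is the point of $Y$ that satisfies

$$
\big(x-Q(y-r)\big)^T(y'-y)\le0\qquad\forall\,y'\in Y. \tag{1}
$$

Let $p\in\mathbb R^K$ be the wholesale price. The following is assumed throughout.

**Assumption 1.** We have $p\ge0$, and each prosumer satisfies $\ell\le0\le u$, $r\le u$ and $\mathbf 1^Tr\ge0$.

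The conditions on $\ell$ and $u$ are those of [1, Theorem 4], with $r<u$ relaxed to $r\le u$. If $\mathbf 1^Tr<0$, the aggregator can earn an unbounded profit by raising all prices together.

**Definition 1.** A prosumer is a *surplus prosumer* if $r\ge0$. It is *balanced* if $r=0$.

The balanced case also describes a prosumer whose preferred schedule was settled in an earlier market, so that only deviations are traded in real time.

### 2.2 Aggregator's Problem

The profit from one prosumer and its optimal value are

$$
\pi(x)=(p-x)^Ty(x),\qquad V=\sup_{x\ge0}\pi(x).
$$

The bilevel problem of [1] separates over the prosumers $i=1,\dots,n$, so its optimal profit is $\sum_iV_i$.

For a balanced prosumer, adding a multiple of $\mathbf 1$ to $x$ changes neither $y(x)$ nor $\pi(x)$. The constraint $x\ge0$ is then immaterial, and

$$
V=\max_{y\in Y}\ \big(p^Ty-\|y\|_Q^2\big). \tag{2}
$$

Indeed, (1) with $y'=0$ gives $x^Ty\ge\|y\|_Q^2$, and the price $x=Qy$ induces any given $y\in Y$ with equality.

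An aggregator that may use only $N$ different price vectors solves

$$
\mathrm{BLP}_N:\qquad V^{(N)}=\sup_{X\subset\mathbb R^K_+,\ |X|\le N}\ \sum_{i=1}^n\max_{x\in X}\pi_i(x).
$$

We study the guarantee

$$
\Gamma(N,K)=\inf\frac{V^{(N)}}{\sum_iV_i},
$$

where the infimum is over all $p$ and all finite populations of balanced prosumers with $\sum_iV_i>0$.

## 3 Main Results

We first consider one common price signal and then a small number of price vectors. After that, we determine $\Gamma$ at every exponential rate and interpret the results for the RTM.

### 3.1 One Common Signal

The function $\lambda\mapsto\sum_k(r_k-\lambda/q_k)^+$ is continuous, is at least $\mathbf 1^Tr$ at zero, and vanishes for large $\lambda$. Let $\lambda\ge0$ be the smallest point at which it equals $\mathbf 1^Tr$. Define

$$
y^0_k=(r_k-\lambda/q_k)^+,\qquad x^0_k=(\lambda-q_kr_k)^+.
$$

The vector $x^0$ does not depend on $p$, $\ell$ or $u$. It is zero for a surplus prosumer.

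**Theorem 1.** *For every prosumer, the price $\hat x=\frac14p+\frac34x^0$ is nonnegative and satisfies $\pi(\hat x)\ge\frac34V$. In particular, the single price vector $p/4$ earns at least $3/4$ of the optimal profit from every surplus prosumer.*

The proof rests on the following bound.

**Lemma 1.** *We have $y^0\in Y$. For every $x\ge0$, the response $y=y(x)$ satisfies*

$$
\big(x-x^0-Q(y-y^0)\big)^T(y'-y)\le0\qquad\forall\,y'\in Y, \tag{3}
$$

$$
\pi(x)\le(p-x^0)^Ty-\|y-y^0\|_Q^2. \tag{4}
$$

*Proof.* Assumption 1 gives $\ell_k\le0\le y^0_k\le r_k^+\le u_k$, and $\mathbf 1^Ty^0=\mathbf 1^Tr$ by construction. Hence $y^0\in Y$.

The definitions give $x^0=Q(y^0-r)+\lambda\mathbf 1$ and $(x^0)^Ty^0=0$. Since $\mathbf 1^T(y'-y)=0$, the first identity turns (1) into (3). Taking $y'=y^0$ in (3) yields

$$
(x-x^0)^T(y-y^0)\ge\|y-y^0\|_Q^2.
$$

Moreover, $(x-x^0)^Ty^0=x^Ty^0\ge0$. Therefore $(x-x^0)^Ty\ge\|y-y^0\|_Q^2$, which is (4). ∎

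*Proof of Theorem 1.* Clearly $\hat x\ge0$. Let $x\ge0$, $y=y(x)$ and $\hat y=y(\hat x)$. Apply (3) at $\hat x$ with $y'=y$. Since $\hat x-x^0=(p-x^0)/4$,

$$
(p-x^0)^T(y-\hat y)\le4(\hat y-y^0)^TQ(y-\hat y)\le\|y-y^0\|_Q^2.
$$

The second inequality is $4a^TQb\le\|a+b\|_Q^2$. Together with (4), this gives

$$
\pi(x)\le(p-x^0)^T\hat y=\tfrac43\pi(\hat x).\qquad∎
$$

**Remark 1.** The proof remains valid if $Y$ is replaced by any closed convex subset containing $y^0$. It therefore covers deadline and ramping constraints that $y^0$ satisfies.

**Remark 2.** An offset is needed when $r$ has negative entries. Take $K=2$, $p=0$, $q=\mathbf 1$, $u=-\ell=2\cdot\mathbf 1$, and two prosumers with $r=\pm(1,-1)$. A common price with $\tau=x_1-x_2$ earns

$$
-\tau\big([\tau/2+1]_{-2}^2+[\tau/2-1]_{-2}^2\big)\le0,
$$

whereas $V_1=V_2=1/2$.

### 3.2 Few Price Vectors

The next theorem shows that the constant $3/4$ is sharp, and that short lists hardly improve it.

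**Theorem 2.** *For all $K\ge2$ and $N\ge1$,*

$$
\frac34\le\Gamma(N,K)\le\frac34+\frac{\log_2N}{K-1}.
$$

*The same bounds hold if the infimum defining $\Gamma$ is taken over surplus prosumers.*

We need a family of difficult populations. Put $J=[0,\frac12]$ and

$$
f(t,a)=\frac{(1-t)\min\{t,a\}}{a(1-a)},\qquad t\in J,\quad a\in(0,\tfrac12]. \tag{5}
$$

This is the fraction of the optimal profit earned in an isolated time-step when a share $t$ of the wholesale price is passed on and the best share is $a$. The function $f(\cdot,a)$ is continuous and concave, with values in $[0,1]$.

**Lemma 2.** *Let $m=K-1$. Let $a_1,\dots,a_m$ be independent and identically distributed, with finite support $A\subset(0,\frac12]$. Let $w:A\to(0,\infty)$ satisfy $\mathbb E\,w(a_1)=1$. Then*

$$
\Gamma(N,K)\le\sup_{C\subset J^m,\ |C|\le N}\ \frac1m\,\mathbb E\max_{t\in C}\sum_{k=1}^mw(a_k)f(t_k,a_k). \tag{6}
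$$

*Proof.* Take $p=(1,\dots,1,0)$. We create one balanced prosumer for each $a\in A^m$. For $k\le m$, put

$$
W_k=\Pr(a)\,w(a_k),\qquad \ell_k=0,\qquad u_k=\frac{W_k}{1-a_k},\qquad q_k=\frac{a_k}{u_k}.
$$

Put also $u_K=-\ell_K=\sum_{k\le m}u_k$ and $q_K=\varepsilon$. Evaluating (2) at $(u_1,\dots,u_m,-u_K)$ gives $V\ge\sum_kW_k-\varepsilon u_K^2$. Summed over the population, this bound tends to $m$ as $\varepsilon\to0$.

Fix $x$ and put $\tau_k=x_k-x_K$. Eliminating $y_K$ turns LLP into the minimization of

$$
\sum_{k\le m}\big(\tfrac12q_ky_k^2-\tau_ky_k\big)+\tfrac\varepsilon2\Big(\sum_{k\le m}y_k\Big)^2
$$

over $0\le y_k\le u_k$. At the optimum, $y_k>0$ implies $q_ky_k\le\tau_k$. Hence $0\le y_k\le u_k\min\{1,\tau_k^+/a_k\}$.

Let $t_k=[\tau_k]_0^{1/2}$. In each of the cases $\tau_k<0$, $\tau_k\in J$ and $\tau_k>\frac12$, we get $(1-\tau_k)y_k\le W_kf(t_k,a_k)$. Thus

$$
\pi(x)=\sum_{k\le m}(1-\tau_k)y_k\le\sum_{k\le m}W_kf(t_k,a_k).
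$$

The vector $t$ depends only on $x$, so $N$ price vectors give at most $N$ vectors $t$. Sum over the population and let $\varepsilon\to0$. ∎

*Proof of Theorem 2.* Theorem 1 gives the lower bound for both classes. Balanced prosumers are surplus prosumers, so it suffices to prove the upper bound for $\Gamma$.

Apply Lemma 2 with two equally likely values $\alpha\in(0,\frac12)$ and $\frac12$, and with $w(\alpha)=\frac43$ and $w(\frac12)=\frac23$. Let $\sigma_k=1$ if $a_k=\frac12$ and $\sigma_k=-1$ otherwise. Put $b_k=t_k-\frac14$. Since $f(t,\alpha)\le(1-t)/(1-\alpha)$ and $f(t,\frac12)=4t(1-t)$,

$$
(1-\alpha)\sum_kw(a_k)f(t_k,a_k)\le\sum_k\Big(\frac34-\frac{\sigma_k}4\Big)+S(t),
$$

where

$$
S(t)=\frac43\sum_k\big(\sigma_kb_k(1-b_k)-b_k^2\big).
$$

Put $\kappa=\frac43\ln2<1$. Using $\cosh z\le e^{z^2/2}$ and $(1-b_k)^2\le25/16$, we obtain

$$
\mathbb E\,2^{S(t)}\le\prod_k\exp\Big(\kappa b_k^2\big(\tfrac12\kappa(1-b_k)^2-1\big)\Big)\le1.
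$$

Jensen's inequality now gives

$$
\mathbb E\max_{t\in C}S(t)\le\log_2\sum_{t\in C}\mathbb E\,2^{S(t)}\le\log_2N.
$$

Substitute this in (6) and let $\alpha\to0$. ∎

#### 3.2.1 On nonlinear tariffs

The aggregator could instead let the prosumers sort themselves. A *menu* is a set of pairs $(y,T)$, consisting of a trade and a payment, that contains $(0,0)$. A balanced prosumer selects a pair with $y\in Y$ that maximizes $T-\frac12\|y\|_Q^2$, and the aggregator earns $p^Ty-T$. Every deterministic truthful mechanism for one prosumer with voluntary participation has this form: its menu is its range together with $(0,0)$.

**Theorem 3.** *Let $K=2$ and $p=(1,0)$. Suppose that every balanced prosumer has an optimal selection from a given menu that earns the aggregator at least $\gamma V$. Then $\gamma\le\frac34$.*

*Proof.* Suppose that $\gamma>\frac34$. For $\theta,b>0$, consider the prosumer with $q=\mathbf 1/(2\theta)$, $\ell=(0,-b)$ and $u=(b,b)$. Its trades are $(z,-z)$ with $0\le z\le b$, and its dissatisfaction is $z^2/(2\theta)$. By (2), $V=\max_{0\le z\le b}(z-z^2/\theta)$. We keep only the menu items with such a trade, and write them as $(z,T)$ with $z\ge0$.

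Fix an item $(z,T)$ and let $b>z$. The selected item pays at least $T-z^2/(2\theta)$, so

$$
b-T+z^2/(2\theta)\ge\gamma(b-b^2/\theta).
$$

Letting $\theta\to\infty$ and then $b\downarrow z$ shows that $T\le z/4$ for every item.

Now take $b=\theta$, so that $V=\theta/4$. Let $(z_\theta,T_\theta)$ be the selection and $U(\theta)\ge0$ its utility. Items with $z>\theta$ have negative utility, so this selection is optimal among all items. Since $T_\theta\ge0$, we have $\sigma:=\inf_\theta z_\theta/\theta\ge\gamma/4>0$.

For $0<\kappa<1$, comparison with the item selected at $\kappa\theta$ gives

$$
U(\theta)\ge U(\kappa\theta)+\frac{1-\kappa}{2\kappa\theta}z_{\kappa\theta}^2\ge U(\kappa\theta)+\tfrac12\sigma^2\kappa(1-\kappa)\theta.
$$

Iterating and then letting $\kappa\to1$ yields $U(\theta)\ge\sigma^2\theta/2$. Consequently,

$$
T_\theta\ge\frac{\sigma^2\theta}2+\frac{z_\theta^2}{2\theta}\ge\sigma z_\theta.
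$$

This implies both $\sigma\le\frac14$ and $\gamma\theta/4\le(1-\sigma)z_\theta$. Dividing the latter by $\theta$ and taking the infimum gives $\gamma\le4\sigma(1-\sigma)\le\frac34$, a contradiction. ∎

### 3.3 General Case

For $R\ge0$, define

$$
\rho(R)=\sup_\mu\ \inf_{0<a\le1/2}\ \sup_{P:\,D(P\|\mu)\le R}\ \int f(t,a)\,P(dt), \tag{7}
$$

where $\mu$ and $P$ are probability measures on $J$. The function $\rho$ is nondecreasing, and it is concave because $D$ is jointly convex. Hence it is continuous on $(0,\infty)$. The point mass at $\frac14$ shows that $\rho\ge\frac34$.

**Theorem 4.** *For every $R>0$,*

$$
\lim_{K\to\infty}\Gamma\big(\lfloor e^{RK}\rfloor,K\big)=\rho(R).
$$

*More precisely, the following statements hold.*

*(i) If $K\ge2$ and $\ln N\le(K-1)R$, then $\Gamma(N,K)\le\rho(R)$.*

*(ii) For every $\varepsilon>0$ there is $K_0=K_0(R,\varepsilon)$ with the following property. For all $K\ge K_0$ and all $p$, there is a set $X\subset\mathbb R^K_+$ with $|X|\le e^{(R+\varepsilon)K}$ such that every balanced prosumer satisfies*

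$$
\max_{x\in X}\pi(x)\ge(\rho(R)-\varepsilon)V.
$$

Part (ii) requires three lemmas. Fix $\delta$ such that $1/\delta$ is an even integer of size at least $30$. Write $\rho=\rho(R)$ and $G=\{\delta,2\delta,\dots,\frac12\}$. The first lemma treats uncoupled time-steps with arbitrary weights.

**Lemma 3.** *There exist an integer $L$ and a set $C\subset G^L$ with $|C|\le e^{(R+2\delta)L}$ such that, for all $a\in(0,\frac12]^L$ and $w\in\mathbb R_+^L$, some $t\in C$ satisfies*

$$
\sum_kw_kf(t_k,a_k)\ge(\rho-6\delta)\sum_kw_k.
$$

*Proof.* Choose $\mu$ whose value in (7) exceeds $\rho-\delta$. Rounding $t$ up to $G$ lowers $f(t,a)$ by at most $2\delta$. Applying this map to both measures does not increase their relative entropy. We may therefore assume that $\mu$ is supported on $G$, and that every $a$ has a measure $P_a$ with

$$
D(P_a\|\mu)\le R,\qquad\int f(t,a)\,P_a(dt)\ge\rho-3\delta.
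$$

Since $G$ is finite and $f$ is bounded, there is a finite set $A\subset(0,\frac12]$ such that every $f(\cdot,a)$ is within $\delta$ on $G$ of some $f(\cdot,a')$ with $a'\in A$.

The case $w=0$ is trivial, so normalize $\sum_kw_k=1$. Replace each $a_k$ by such an $a_k'\in A$, and round each $w_k$ down to a multiple $w'_k$ of $\delta/L$. Then $\sum_kw_k'\ge1-\delta$, and at most $|A|^L2^{L+L/\delta}$ pairs $(a',w')$ can occur.

Fix one pair and put $P=\bigotimes_kP_{a'_k}$. Under $P$, the sum $\sum_kw_k'f(t_k,a_k')$ lies in $[0,1]$ and has mean at least $\rho-4\delta$. The event $E$ that this sum is at least $\rho-5\delta$ thus has $P(E)\ge\delta$.

Under $P$, the variable $\ln(dP/d\mu^L)$ is a sum of $L$ independent terms. Their means are at most $R$, and their variances are uniformly bounded because $A$ and $G$ are finite. For large $L$, Chebyshev's inequality shows that this variable exceeds $(R+\delta)L$ with probability at most $\delta/2$, uniformly over the pairs. Hence

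$$
\mu^L(E)\ge\tfrac\delta2e^{-(R+\delta)L}.
$$

Draw $\lfloor e^{(R+2\delta)L}\rfloor$ independent words from $\mu^L$. All of them miss $E$ with probability at most $\exp(-\frac\delta4e^{\delta L})$. For large $L$, a union bound gives a set $C$ that meets $E$ for every pair. Returning from $(a',w')$ to $(a,w)$ costs at most another $\delta$. ∎

Split the horizon into $\lceil K/L\rceil$ blocks of length $L$, the last one possibly shorter. On a short block we truncate the words of $C$; Lemma 3 still applies, with zero weights on the missing entries. Call $t\in[\delta,\frac12]^K$ *coded* if its restriction to every block is a word, and *almost coded* if at most one block is an exception.

We use prices of the form $x_k=t_k(p_k-c)$ with a scalar $c$. Fix a balanced prosumer, put $d_k=p_k-c$, and define

$$
z_k(t,c)=\Big[\frac{t_kd_k}{q_k}\Big]_{\ell_k}^{u_k},\qquad g_k(t,c)=(1-t_k)\,d_k\,z_k(t,c),\qquad v_k(c)=\max_{\ell_k\le z\le u_k}(d_kz-q_kz^2).
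$$

These functions are continuous, and $v_k(c)\ge0$. Since $p^Ty=d^Ty$ on $Y$, (2) gives

$$
v(c):=\sum_kv_k(c)\ge V\qquad\text{for every }c. \tag{8}
$$

If $v_k(c)>0$, put $a_k=\min\{\frac12,q_ku_k/d_k\}$ when $d_k>0$, and $a_k=\min\{\frac12,q_k\ell_k/d_k\}$ when $d_k<0$. Then $z_k=(d_k/q_k)\min\{t_k,a_k\}$ and $v_k=(d_k^2/q_k)a_k(1-a_k)$. Therefore

$$
g_k(t,c)=v_k(c)\,f(t_k,a_k). \tag{9}
$$

If $v_k(c)=0$, then $z_k=0$ and (9) holds with any $a_k$.

The vector $z(t,c)$ ignores the total-demand constraint. The next lemma restores this constraint at the cost of one exceptional block.

**Lemma 4.** *There exist $c\in[\min_kp_k,\max_kp_k]$ and an almost coded $t$ such that*

$$
\sum_kz_k(t,c)=0,\qquad\sum_kg_k(t,c)\ge(\rho-6\delta)\,v(c).
$$

*Proof.* Call $t$ *good at $c$* if every block $B$ satisfies

$$
\sum_{k\in B}g_k(t,c)\ge(\rho-6\delta)\sum_{k\in B}v_k(c).
$$

By Lemma 3 and (9), some coded $t$ is good at each $c$.

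Let $I_+$ be the set of $c$ in the given interval at which some good coded $t$ has $\sum_kz_k(t,c)\ge0$. Define $I_-$ with the reverse inequality. These sets cover the interval, and they are closed because there are finitely many coded vectors. Since $\ell\le0\le u$, the left endpoint lies in $I_+$ and the right endpoint lies in $I_-$. By connectedness, some $c$ lies in both.

Let $t^+$ and $t^-$ be the corresponding coded vectors. Move from $t^+$ to $t^-$ by linear interpolation in one block at a time. Every point of this path is almost coded. Every point is also good at $c$, since $g_k$ is concave in $t_k$. The intermediate value theorem gives a point with $\sum_kz_k=0$. ∎

It remains to round $c$ and the exceptional block. The number of grid points must not depend on $q$ or on the ratios between the gaps of $p$. Suppose that $p$ is not constant and put $\eta=\delta^4$. Let $H$ consist of the points

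$$
\alpha+j\eta(\beta-\alpha),\qquad j=0,1,\dots,1/\eta,
$$

where $\alpha<\beta$ run over consecutive distinct values among the entries of $p$. Then $|H|\le2K/\eta$.

**Lemma 5.** *Let $t\in[\delta,\frac12]^K$ and $c\in[\min_kp_k,\max_kp_k]$ satisfy $\sum_kz_k(t,c)=0$. One can choose $c'\in H$, and round each $t_k$ up or down to a multiple $t'_k$ of $\eta$, so that the price $x'_k=t'_k(p_k-c')$ satisfies*

$$
\pi(x')\ge\sum_kg_k(t,c)-14\delta\,v(c).
$$

*Proof.* Let $\alpha<\beta$ be consecutive values of $p$ with $c\in[\alpha,\beta]$. The argument does not use $p\ge0$. We may therefore reverse the signs of all prices and trades, replacing $(\ell,u)$ by $(-u,-\ell)$, and assume that $c\le(\alpha+\beta)/2$.

Call $k$ *high* if $p_k\ge\beta$ and *low* otherwise. Round $c$ down to $c'\in H$. Round $t_k$ up for high $k$ and down for low $k$. With $x_k=t_kd_k$ and $\zeta=x'-x$, we have

$$
0\le\zeta_k=(t_k'-t_k)d_k+t_k'(c-c')\le\eta|d_k|+\tfrac12\eta(\beta-\alpha). \tag{10}
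$$

Write $z=z(t,c)$, $z'=y(x')$ and $v=v(c)$. The vector $z$ minimizes the objective of LLP at $x$ over the box and has zero sum. Hence $z=y(x)$.

*Step 1: the rounding changes payments only slightly.* Consider the continuous function

$$
\lambda'\mapsto\sum_k\big[(x_k'-\lambda')/q_k\big]_{\ell_k}^{u_k}.
$$

It is nonnegative at zero, since $x'\ge x$, and nonpositive for large $\lambda'$. It thus has a zero $\lambda'\ge0$, and its summands at that zero are the entries of $z'$. For low $k$ we have $x_k\le x_k'\le0$, so $z_k\le0$ and $z'_k\le0$.

For $y\in\{z,z'\}$, put

$$
M_+=\sum_k(d_ky_k)^+,\qquad M_-=\sum_k(-d_ky_k)^+,\qquad M=M_++M_-.
$$

Positive entries of $y$ occur only at high indices, where $d_k\ge(\beta-\alpha)/2$. Since $y$ has zero sum,

$$
\sum_k|y_k|=2\sum_ky_k^+\le\frac{4M}{\beta-\alpha}.
$$

By (10), $|\zeta^Ty|\le3\eta M$. Now (1) with $y'=0$, at the price that induces $y$, gives

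$$
\|y\|_Q^2\le x^Ty+3\eta M\le\tfrac12M_+-\delta M_-+3\eta M.
$$

The definition of $v$ gives $M_+-\|y\|_Q^2\le v$. Adding these inequalities yields $(\delta-3\eta)M\le v$, so $M\le2v/\delta$. Therefore

$$
|\zeta^Tz|\le6\delta^3v,\qquad|\zeta^Tz'|\le6\delta^3v. \tag{11}
$$

*Step 2: the new response is almost as profitable.* Put

$$
\Delta_k=\int_{z_k'}^{z_k}(x_k-q_k\xi)\,d\xi.
$$

We have $\Delta_k\ge0$, because $z_k$ maximizes $x_k\xi-\frac12q_k\xi^2$ on $[\ell_k,u_k]$. At the price $x'$, the trade $z'$ is optimal and $z$ is feasible. Hence, by (11),

$$
\sum_k\Delta_k\le\zeta^T(z'-z)\le12\delta^3v. \tag{12}
$$

We claim that

$$
x_kz_k'\ge(1-\delta)x_kz_k-\Delta_k/\delta. \tag{13}
$$

This is clear if $x_k=0$. Let $x_k>0$, the negative case being symmetric. Then $0\le q_kz_k\le x_k$. If $z'_k\ge(1-\delta)z_k$, there is nothing to prove. Otherwise, the integrand of $\Delta_k$ is nonnegative on $[z'_k,z_k]$ and at least $\delta x_k$ on $[z_k',(1-\delta)z_k]$. This proves (13).

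Multiply (13) by $(1-t_k)/t_k\le1/\delta$ and sum over $k$. Using (11) and (12), we find

$$
\pi(x')=(d-x-\zeta)^Tz'\ge(1-\delta)\sum_kg_k-12\delta v-6\delta^3v.
$$

Since $\sum_kg_k\le v$ and $6\delta^2\le1$, the lemma follows. ∎

We can now prove the main theorem.

*Proof of Theorem 4.* We begin with (ii). If $p$ is constant, then $V=0$ and $X=\{p\}$ suffices. Otherwise, choose $\delta$ with $20\delta\le\varepsilon$. Let $X$ consist of all vectors with entries $t_k'(p_k-c')$, where $c'\in H$ and $t'$ is almost coded with entries in $\eta\mathbb Z$. Shift each vector by a multiple of $\mathbf 1$ to make it nonnegative.

Counting the choices of $c'$, the exceptional block, its entries and the remaining words gives

$$
|X|\le\frac{2K}\eta\cdot K\cdot\eta^{-L}\cdot e^{(R+2\delta)(K+L)}\le e^{(R+\varepsilon)K}
$$

for all $K\ge K_0(R,\varepsilon)$.

Given a balanced prosumer, apply Lemma 4 and then Lemma 5. The entries of words are already multiples of $\eta$, so the rounded vector is almost coded. By (8), the resulting $x'\in X$ satisfies

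$$
\pi(x')\ge(\rho-20\delta)\,v(c)\ge(\rho-\varepsilon)V.
$$

We turn to (i). Fix $\gamma>\rho(R)$. For each $a$, let $\mathcal M_a$ be the set of $\mu$ for which some $P$ satisfies $D(P\|\mu)\le R$ and $\int f(t,a)\,P(dt)\ge\gamma$. The set of such pairs $(\mu,P)$ is weakly compact, so $\mathcal M_a$ is compact. By (7), the intersection of all the sets $\mathcal M_a$ is empty. Hence the intersection over some finite set $A$ is already empty.

Consider the convex problem of maximizing $\xi\in\mathbb R$ over $\mu$ and $(P_a)_{a\in A}$, subject to

$$
\int f(t,a)\,P_a(dt)\ge\xi,\qquad D(P_a\|\mu)\le R\qquad(a\in A).
$$

Its value is at most $\gamma$, and the point $P_a=\mu$, $\xi=-1$ is strictly feasible. A convex problem with finite value and finitely many strictly feasible inequality constraints has Lagrange multipliers [14, Section 8.3]. Thus there are $\omega_a,\kappa_a\ge0$, with $\sum_a\omega_a=1$ because $\xi$ is free, such that

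$$
\sum_a\omega_a\int f(t,a)\,P_a(dt)\le\gamma+\sum_a\kappa_a\big(D(P_a\|\mu)-R\big) \tag{14}
$$

whenever the relative entropies are finite.

Replace $\kappa_a$ by $\kappa_a+\varepsilon$ and $\omega_a$ by $(1-\varepsilon)\omega_a+\varepsilon/|A|$. Then (14) remains true with $\gamma+\varepsilon(1+|A|R)$ in place of $\gamma$. After an arbitrarily small increase of $\gamma$, we may therefore assume that all multipliers are positive.

Put $\kappa=\sum_a\kappa_a$. Apply Lemma 2 with $\Pr(a_k=a)=\kappa_a/\kappa$ and $w(a)=\kappa\omega_a/\kappa_a$. For a given set $C$ in (6), let $T=T(a_1,\dots,a_m)$ be a maximizing word. In (14), let $\mu$ be the law of $T_k$ and let $P_a$ be its law given $a_k=a$. This gives

$$
\mathbb E\,w(a_k)f(T_k,a_k)\le\gamma+\kappa\big(I(a_k;T_k)-R\big).
$$

Since the $a_k$ are independent,

$$
\sum_kI(a_k;T_k)\le I(a_1,\dots,a_m;T)\le\ln N\le mR.
$$

Summing over $k$ shows that $\Gamma(N,K)\le\gamma$. Letting $\gamma\downarrow\rho(R)$ proves (i).

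Finally, apply (i) at the rate $RK/(K-1)$ and (ii) at the rate $R-\varepsilon$. The continuity of $\rho$ gives the stated limit. ∎

#### 3.3.1 On the function $\rho$

Formula (7) can be evaluated sharply at high rates.

**Theorem 5.** *We have*

$$
\lim_{R\to\infty}e^R\big(1-\rho(R)\big)=\frac{\ln4-1}e.
$$

*Moreover, $\rho(R)>\frac34$ for every $R>0$.*

*Proof.* Put $\psi=1-f$. Define a measure on $J$ by

$$
\nu(dt)=\frac{1-2t}{(1-t)^2}\,dt=\frac{d\big(t(1-t)\big)}{(1-t)^2}.
$$

Its total mass is $Z=\ln4-1$.

For $t\ge a$, the condition $\psi(t,a)\le\varepsilon$ means $t-a\le\varepsilon(1-a)$. For $t\le a$, it means

$$
a(1-a)-t(1-t)\le\varepsilon a(1-a),
$$

which implies $(a-t)^2\le\varepsilon$. For fixed $a$, these two ranges of $t$ have $\nu$-masses

$$
\varepsilon\,\frac{1-2a}{1-a}+O(\varepsilon^2)\qquad\text{and}\qquad\varepsilon\,\frac a{1-a}+O(\varepsilon^{3/2}).
$$

Truncating the first range at $\frac12$ affects only its error term, since the density is then $O(\varepsilon)$ on that range. For fixed $t$, the same calculation gives these expressions, with $t$ in place of $a$, as upper bounds for the two ranges of $a$. Thus, uniformly in the fixed variable,

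$$
\nu\{t\mid\psi(t,a)\le\varepsilon\}=\varepsilon+O(\varepsilon^{3/2}),\qquad\nu\{a\mid\psi(t,a)\le\varepsilon\}\le\varepsilon+O(\varepsilon^{3/2}).
$$

Integration by parts gives, uniformly as $b\to\infty$,

$$
\int e^{-b\psi}\nu(dt)=\frac{1+o(1)}b,\qquad\int\psi e^{-b\psi}\nu(dt)=\frac{1+o(1)}{b^2},\qquad\int e^{-b\psi}\nu(da)\le\frac{1+o(1)}b. \tag{15}
$$

Take $\mu=\nu/Z$, and let $P_a$ be proportional to $e^{-b\psi(\cdot,a)}\mu$. By (15),

$$
\int\psi\,dP_a=\frac{1+o(1)}b,\qquad D(P_a\|\mu)=\ln(Zb)-1+o(1).
$$

For fixed $\theta\in(0,1)$, the choice $b=\theta e^{R+1}/Z$ is admissible in (7) when $R$ is large. Letting $\theta\to1$ gives $\limsup_{R\to\infty} e^R(1-\rho(R))\le Z/e$.

Conversely, take any $\mu$ and put $b=e^{R+1}/Z$. By Fubini's theorem and (15), some $a$ satisfies $\int e^{-b\psi(t,a)}\mu(dt)\le(1+o(1))/(Zb)$. The relative entropy of any $P$ with respect to the normalization of $e^{-b\psi(\cdot,a)}\mu$ is nonnegative. Therefore

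$$
b\int\psi\,dP+D(P\|\mu)\ge-\ln\int e^{-b\psi}\,d\mu\ge R+1-o(1).
$$

If $D(P\|\mu)\le R$, it follows that $\int\psi\,dP\ge(1-o(1))/b$, uniformly in $\mu$. This proves the limit.

The last assertion follows from the concavity of $\rho$, since $\rho(0)\ge\frac34$ and $\rho(R)\to1$. ∎

### 3.4 Interpretation of the Results for the RTM

For surplus prosumers, the aggregator can broadcast $p/4$ without collecting any data or solving any optimization problem. It loses at most one quarter of the profit attained in [1]. A prosumer with a deficit at some time-steps needs the offset $\frac34x^0$, which does not have to be updated when the wholesale price moves.

A list of $N$ price vectors corresponds to an individual message of $\log_2N$ bits. By Theorem 2, messages of $o(K)$ bits have no asymptotic value in the worst case. For balanced prosumers, Theorems 4 and 5 show that every positive number of bits per time-step does have value. With $b$ bits per time-step and a long horizon, the worst-case relative loss is asymptotic to $\frac{\ln4-1}{e}\,2^{-b}\approx0.142\cdot2^{-b}$ as $b$ grows.

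## 4 Conclusions

We measured the value of personalized prices in the bilevel market of [1]. For surplus prosumers, personalization multiplies the aggregator's profit by at most $4/3$, and this factor is sharp. For balanced prosumers, formula (7) gives the exact asymptotic trade-off between profit and the number of price vectors. In this worst-case sense, knowing the population does not help in designing the list.

Two questions remain open. We have not determined the exact curve at positive rates for surplus prosumers with $r\ne0$, where the constraint $x\ge0$ matters. Theorem 3 also leaves open the best guarantee of a randomized menu.

## References

[1] K. Shomalzadeh, J. M. A. Scherpen and M. K. Camlibel. Bilevel aggregator-prosumers' optimization problem in real-time: A convex optimization approach. arXiv:2108.06251, 2021.

[2] K. Shomalzadeh, J. M. A. Scherpen and M. K. Camlibel. A real-time balancing market optimization with personalized prices: From bilevel to convex. arXiv:2004.08612, 2020.

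[3] D. A. Malueg and C. M. Snyder. Bounding the relative profitability of price discrimination. *International Journal of Industrial Organization*, 24, 2006.

[4] D. Bergemann, F. Castro and G. Weintraub. Third-degree price discrimination versus uniform pricing. arXiv:1912.05164, 2019.

[5] G. Gallego and G. Berbeglia. Bounds and heuristics for multi-product personalized pricing. arXiv:2102.03038, 2021.

[6] M. C. Cohen, G. Perakis and R. S. Pindyck. A simple rule for pricing with limited knowledge of demand. *Management Science*, 67, 2021.

[7] D. Bergemann, T. Heumann and S. Morris. Procurement without priors: A simple mechanism and its notable performance. arXiv:2512.09129, 2025.

[8] D. Bergemann, E. Yeh and J. Zhang. Nonlinear pricing with finite information. *Games and Economic Behavior*, 130, 2021.

[9] Y. Jin and Y. Li. Coarse price discrimination. arXiv:2611.29933, 2026.

[10] J. R. Correa, A. S. Schulz and N. E. Stier-Moses. A geometric approach to the price of anarchy in nonatomic congestion games. *Games and Economic Behavior*, 64, 2008.

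[11] T. Roughgarden and É. Tardos. How bad is selfish routing? *Journal of the ACM*, 49, 2002.

[12] T. M. Cover and J. A. Thomas. *Elements of Information Theory*. Second edition, Wiley, 2006.

[13] P. Dupuis and R. S. Ellis. *A Weak Convergence Approach to the Theory of Large Deviations*. Wiley, 1997.

[14] D. G. Luenberger. *Optimization by Vector Space Methods*. Wiley, 1969.
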